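\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\topic}[1]{\smallskip\noindent{\bf #1:}}
\newcommand{\bestarm}{\textsc{Best-$1$-Arm}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\alg}{\mathbb{A}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EST}{\textsf{Estimate}}
\newcommand{\MED}{\textsf{MedianElim}}
\newcommand{\TRIAL}{\textsf{Trial}}
\newcommand{\MAIN}{\textsf{JumpElim}}

\title{On the Cost of Adaptation in Best Arm Identification}
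\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the best arm identification problem (\bestarm), a learner samples from $n$ arms with unknown means and must name the best one with probability at least $1-\delta$. Let $\Delta_2\le\dots\le\Delta_n$ be the gaps to the best mean. The gap-entropy conjecture of Chen and Li, proved in 2026, gives the instance-wise lower bound for this problem and states that one algorithm attains it up to an additive term $\Delta_2^{-2}\ln\ln\Delta_2^{-1}$. We give an algorithm for which the additive term is only
\[
\sum_{k=2}^n\Delta_k^{-2}\ln\ln\frac{eH_{k-1}}{H_k},\qquad\text{where } H_k=1+\sum_{i>k}\Delta_i^{-2}.
\]
Up to a constant, the resulting bound is never worse than the previous one, and it can be better by an unbounded factor, even with three arms. On Gaussian instances with bounded ratios $H_{k-1}/H_k$, the algorithm is instance optimal with no additive term. We also prove a matching lower bound: in a suitable neighborhood of any Gaussian instance, a competing algorithm can be $\lambda$ times faster than ours on at most a $2e^{-\Omega(\lambda)}$ fraction of the instances. Finally, we show that a Kraft inequality determines exactly which functions can replace the iterated logarithm in our bound.
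\end{abstract}

\section{Introduction}

Pure exploration in stochastic multi-armed bandits models experiments whose only purpose is a final choice, such as selecting a treatment or a product design. The experimenter chooses each measurement adaptively and pays for the number of measurements. The basic problem of this kind is the following.

\begin{defi}
\bestarm: An instance $I$ consists of $n\ge2$ arms. Each pull of an arm yields an independent sample from its unknown reward distribution, which is $1$-sub-Gaussian and has mean in $[0,1]$. One arm has a strictly larger mean than all the others, and the task is to find it. The instance is \emph{Gaussian} if every distribution is normal with variance $1$.
\end{defi}

\begin{defi}
An algorithm $\alg$ is \emph{$\delta$-correct} if on every instance it stops and outputs the best arm with probability at least $1-\delta$. We write $T_\alg(I)$ for its expected number of samples on $I$, and $\overline T_\alg(I)$ for the average of this quantity over the $n!$ orderings of the arms.
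\end{defi}

Throughout, $0<\delta<0.1$. We number the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_n$; algorithms do not see this numbering. Let $\Delta_i=\mu_1-\mu_i$, let $h_i=\Delta_i^{-2}\ge1$ for $i\ge2$, and let $H=\sum_{i\ge2}h_i$. In quoted bounds, iterated logarithms are truncated below at $1$.

Mannor and Tsitsiklis~\cite{MT04} proved a lower bound of order $H\ln\delta^{-1}$. Farrell~\cite{Far64} had shown much earlier that not knowing the gap has a price: with two arms, every algorithm needs $\Omega(\Delta_2^{-2}\ln\ln\Delta_2^{-1})$ samples along some sequence of gaps tending to zero. The bounds of Karnin et al.~\cite{KKS13} and Jamieson et al.~\cite{JMNB14} pay such a price for every arm. Chen and Li~\cite{CL15} reduced the price for all arms but one, and introduced the \emph{gap entropy}. For $i\ge 2$, let $s_i\ge0$ be the integer with $2^{-s_i}\le\Delta_i<2^{1-s_i}$, and put
\[
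G_s=\sum_{i:\,s_i=s}h_i,\qquad
\Ent(I)=\sum_{s:\,G_s>0}\frac{G_s}{H}\ln\frac{H}{G_s},\qquad
\LL(I,\delta)=H\bigl(\ln\delta^{-1}+\Ent(I)\bigr).
\]
They conjectured~\cite{CL15,CL16} that $\overline T_\alg(I)=\Omega(\LL(I,\delta))$ for every $\delta$-correct $\alg$ and every Gaussian $I$, and that a single algorithm achieves
\begin{equation}\label{eq:old}
O\bigl(\LL(I,\delta)+\Delta_2^{-2}\ln\ln\Delta_2^{-1}\bigr).
\end{equation}
Chen, Li and Qiao~\cite{CLQ17} proved weaker forms of both statements. In September 2026, Aronow, Kallus and Lopatto~\cite{AKL26} and Yao, Zhao and Zhou~\cite{YZZ26} proved both in full. To our knowledge \eqref{eq:old} is the best bound to date; see Table~\ref{tab}.

Because of Farrell's theorem, the additive term in \eqref{eq:old} cannot be deleted, so one might take \eqref{eq:old} to be the final answer. But that theorem concerns two arms. With more arms, the easy ones tell the algorithm at which scale to start looking for the hard ones, and we show that this information can be used.

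\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Source & Sample complexity\\\hline
Karnin et al.~\cite{KKS13}, Jamieson et al.~\cite{JMNB14} & $\sum_i h_i(\ln\delta^{-1}+\ln\ln\Delta_i^{-1})$\\\hline
Chen and Li~\cite{CL15} & $\sum_i h_i(\ln\delta^{-1}+\ln\ln\min(n,\Delta_i^{-1}))+h_2\ln\ln\Delta_2^{-1}$\\\hline
Chen, Li and Qiao~\cite{CLQ17} & $\LL(I,\delta)+h_2\ln\ln\Delta_2^{-1}\cdot\mathrm{polylog}(n,\delta^{-1})$\\\hline
Aronow et al.~\cite{AKL26}, Yao et al.~\cite{YZZ26} & $\LL(I,\delta)+h_2\ln\ln\Delta_2^{-1}$\\\hline
This paper (Theorem~\ref{thm:upper}) & $\LL(I,\delta)+\sum_k h_k\ln\ln(eH_{k-1}/H_k)$\\\hline
This paper (bounded jumps) & $\LL(I,\delta)$\\\hline
\end{tabular}
\caption{Upper bounds for \bestarm, up to constant factors.}\label{tab}
\end{table}

\subsection{Our Contributions}

Imagine inserting the suboptimal arms one at a time, from the easiest to the hardest. Our results depend on how much each insertion increases the total difficulty.

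\begin{defi}[Jumps]
For $1\le k\le n$ let $H_k=1+\sum_{i>k}h_i$. The \emph{jump} of arm $k\ge2$ and the \emph{adaptation cost} of the instance are
\[
J_k=\ln\frac{H_{k-1}}{H_k}=\ln\Bigl(1+\frac{h_k}{H_k}\Bigr),
\qquad
\Lambda(I)=\sum_{k=2}^n h_k\ln(1+J_k).
\]
A jump is \emph{large} if it exceeds $1$.
\end{defi}

If $J_k$ is large, then $h_k>(e-1)H_k$. So if $k_1<k_2<\cdots$ have large jumps, then
\begin{equation}\label{eq:decay}
h_{k_{l+1}}\le0.6\,h_{k_l}\qquad\text{for every } l.
\end{equation}

\subsubsection{Upper Bounds}

Our main result (Theorem~\ref{thm:upper}) is a $\delta$-correct algorithm whose expected number of samples is
\begin{equation}\label{eq:new}
O\bigl(\LL(I,\delta)+\Lambda(I)\bigr).
\end{equation}
An arm thus pays only the iterated logarithm of the factor by which it is harder than all easier arms together. The following comparisons are verified in Section~\ref{sec:inst}.
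\begin{itemize}
\item The bound \eqref{eq:new} implies \eqref{eq:old}.
\item If consecutive terms of $\Delta_2,\dots,\Delta_n,1$ have bounded ratios, then \eqref{eq:new} is $O(\LL(I,\delta))$, which matches the instance-wise lower bound.
\item Let $\delta$ be constant. For equally spaced means, $\Delta_i=(i-1)/(n-1)$, the bound improves from $n^2\ln\ln n$ to $n^2$. For $\Delta_i=2^{i-n}$, it improves from $4^n\ln n$ to $4^n$. The improvement is unbounded already for $n=3$.
\end{itemize}

\topic{Technical Novelty of Our Algorithm}
We use the framework of~\cite{CLQ17}, on which~\cite{AKL26,YZZ26} also build. One runs elimination trials with geometrically growing budgets $B$. A round at accuracy $2^{-r}$ with active set $S$ receives an error allowance proportional to $|S|4^r/B$, and this produces the gap entropy. To make the errors of infinitely many trials summable, those algorithms also shrink certain allowances polynomially in the index of the trial. This adds order $\ln\ln B$ to the log-confidence and produces the additive term in \eqref{eq:old}.

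We replace $\ln\ln B$ by roughly $|S|+\ln\ln(B/M)$. Here $M$ is the work that the trial had done when it last certified that two active arms differ. A single arm that separates from the rest must be enough to update $M$. So in place of the fraction test of~\cite{CL15}, we compare an approximately best arm with an approximately worst one. The new penalty is random and is reset many times, so a direct union bound over trials is no longer available. The key step is to show that when only the top $k$ arms remain, $M$ is close to $H_k$ \emph{whatever the budget}. The trials with budgets between $H_k$ and $H_{k-1}$ therefore draw their allowances from one convergent series, although they never communicate.

\subsubsection{Lower Bounds}

\topic{Lower bound for \bestarm}
No term beyond $\LL(I,\delta)$ can be a lower bound on every instance, because an algorithm tuned to $I$ attains $O(\LL(I,\delta))$ on $I$~\cite{AKL26,YZZ26}. We prove that $\Lambda$ is a lower bound on most instances near any given one. To each Gaussian instance $I$ we attach a finite neighborhood $\NN(I)$, obtained by lengthening each large jump $J_k$ by $O(\sqrt{J_k})$. Every $\delta$-correct algorithm needs $\Omega(\Lambda(I')/\ln(2/\theta))$ samples on all but a $\theta$ fraction of the instances $I'\in\NN(I)$ (Theorem~\ref{thm:lower}).

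\topic{On Instance Optimality}
It follows that a competitor, even one designed for $\NN(I)$, beats our algorithm by a factor $\lambda$ on at most a $2e^{-\Omega(\lambda)}$ fraction of $\NN(I)$ (Corollary~\ref{cor:compete}). No algorithm can guarantee a faster rate of decay. We also determine how jumps can be traded against each other: the function $\ln(1+J)$ in \eqref{eq:new} can be replaced by $f(\lfloor J\rfloor)$ if and only if $\sum_je^{-cf(j)}<\infty$ for some $c>0$ (Theorem~\ref{thm:kraft}).

\subsection{Other Related Work}

\topic{\bestarm}
Garivier and Kaufmann~\cite{GK16} found the exact leading constant as $\delta\to0$ with the instance fixed. Both the gap entropy and the adaptation cost are of lower order in that limit. Simchowitz et al.~\cite{SJR17} study other costs that appear only at moderate confidence.

\topic{Sequential testing and search}
Agrawal et al.~\cite{ARR25} extend Farrell's bound to nonparametric hypotheses. For testing the sign of one mean, Chen and Li~\cite{CL15} showed that an algorithm can be fast at a sparse set of scales, but not at most scales. Our lower bound adapts their comparison of stopping-time windows under one reference distribution. A similar link between searching for an unknown integer and prefix codes goes back to Bentley and Yao~\cite{BY76}.

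\section{An Improved Upper Bound for \bestarm}\label{sec:upper}

This section describes the algorithm, which is assembled from four components. Its analysis is in Section~\ref{sec:analysis}. Every call below uses fresh samples.

\topic{1. Estimating a mean}
$\EST(i,\eps,p)$ returns the average of $\lceil2\eps^{-2}\ln(2/p)\rceil$ samples of arm $i$. The result is \emph{accurate} if it is within $\eps$ of $\mu_i$. By the sub-Gaussian tail bound, it is accurate with probability at least $1-p$.

\topic{2. Median elimination}
We use the algorithm of Even-Dar et al.~\cite{EMM06}, in the sub-Gaussian form used in~\cite{CL15}.

\begin{lemma}\label{lm:med}
For $\eps,p\in(0,1/2]$, the procedure $\MED(S,\eps,p)$ always takes $O(|S|\eps^{-2}\ln p^{-1})$ samples. With probability at least $1-p$ it returns an arm $a\in S$ with $\mu_a\ge\max_{i\in S}\mu_i-\eps$.
\end{lemma}

Replacing each reward $X$ by $1-X$ gives a procedure $\MED^-$ that finds an arm within $\eps$ of the smallest mean in $S$, with the same guarantees.

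\topic{3. Spread test}
We select an approximately best arm $a$ and an approximately worst arm $b$. We then estimate these two means again at a higher confidence, and the test \emph{passes} if the first estimate exceeds the second by more than $3\eps$. Only two arms pay for the higher confidence, however large $S$ is.

\topic{4. The penalty function}
A \emph{code} is a function $f:\{0,1,2,\dots\}\to[0,\infty)$ with $\sum_je^{-f(j)}\le1$. The \emph{standard code} is $f(j)=2\ln(j+2)$. Given a code, define for real $x$
\[
g(x)=\min\Bigl\{|x|,\ \min_{j\ge0}\bigl(6f(j)+|x-j|\bigr)\Bigr\}.
\]

\begin{lemma}\label{lm:g}
The function $g$ is $1$-Lipschitz, and $0\le g(x)\le|x|$. For $x\ge0$ we have $g(x)\le6f(\lfloor x\rfloor)+1$. For every real $y$ we have $\sum_{t\in\mathbb Z}e^{-g(t-y)/6}\le28$.
\end{lemma}

\begin{proof}
Only the last claim is not immediate. It follows from $e^{-g(x)/6}\le e^{-|x|/6}+\sum_je^{-f(j)}e^{-|x-j|/6}$, because $\sum_{t\in\mathbb Z}e^{-|t-z|/6}\le2/(1-e^{-1/6})\le14$ for every real $z$.
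\end{proof}

\topic{Our Final Algorithm \MAIN}
Let $\eta=c_0\delta^3$, where $c_0\le1/80$ is a small absolute constant. For $t=0,1,2,\dots$, the algorithm \MAIN\ runs $\TRIAL(e^t)$, cutting it off if it asks for more than $e^t$ samples. It outputs the first arm returned by a trial.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\TRIAL(B)$}
$S\leftarrow$ the set of all arms;\quad $W\leftarrow1$;\quad $M\leftarrow1$\;
\For{$r=1,2,\dots$}{
\lIf{$|S|=1$}{\Return the arm in $S$}
$\eps_r\leftarrow2^{-r}$;\quad $w_r\leftarrow|S|4^r$;\quad $W\leftarrow W+w_r$\;
\lIf{$W>B$}{abort}\label{line:abort}
$p_r\leftarrow\eta w_r/B$;\quad $q_r\leftarrow p_r\exp\bigl(-|S|-g(\ln(B/M))\bigr)$\;
$a\leftarrow\MED(S,\eps_r,p_r)$;\quad $b\leftarrow\MED^-(S,\eps_r,p_r)$\;
$\alpha\leftarrow\EST(a,\eps_r,q_r)$;\quad $\beta\leftarrow\EST(b,\eps_r,q_r)$\;
\If{$\alpha-\beta>3\eps_r$}{
$\hat\mu_i\leftarrow\EST(i,\eps_r,p_r)$ for every $i\in S$\;
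$S\leftarrow\{a\}\cup\{i\in S:\hat\mu_i\ge\alpha-3\eps_r\}$\;
$M\leftarrow W$\;
}
}
\end{algorithm}

\begin{theo}\label{thm:upper}
For every code $f$ and every $\delta<0.1$, the algorithm \MAIN\ is $\delta$-correct. On every instance $I$ its expected number of samples is
\[
O\bigl(\LL(I,\delta)+\Lambda_f(I)\bigr),\qquad\text{where }\Lambda_f(I)=\sum_{k=2}^nh_kf(\lfloor J_k\rfloor).
\]
The hidden constant is absolute. With the standard code the bound is $O(\LL(I,\delta)+\Lambda(I))$.
\end{theo}

The last sentence follows from the general bound, since the standard code has $\Lambda_f\le2\Lambda+2H\ln2$. The expectation is unconditional: it includes the runs on which some subroutine fails.

\section{A New Lower Bound for \bestarm}\label{sec:lower}

In this section all instances are Gaussian, and $\alg$ only needs to be $\delta$-correct on Gaussian instances.

\begin{defi}[Neighborhood]
Given $I$, let $m_k=\lceil\sqrt{J_k}\,\rceil$ for $2\le k\le n$. For an integer vector $u=(u_2,\dots,u_n)$ with $0\le u_k<m_k$, let $I_u$ be the instance with best mean $\mu_1$ in which arm $i\ge2$ has gap
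\[
\Delta_i\exp\Bigl(-\frac12\sum_{k\ge i}u_k\Bigr).
\]
The neighborhood $\NN(I)$ is the set of all these instances.
\end{defi}

The coordinate $u_k$ pulls arms $2,\dots,k$ towards the best arm by a common factor. The order of the arms is preserved, the means stay in $[0,1]$, and different vectors give different instances. If $I$ has no large jump, then $\NN(I)=\{I\}$.

\begin{theo}\label{thm:lower}
There is an absolute constant $c>0$ such that for every $\delta$-correct algorithm $\alg$, every Gaussian instance $I$ and every $\theta\in(0,1)$, at least a $1-\theta$ fraction of the instances $I'\in\NN(I)$ satisfy
\[
T_\alg(I')\ge\frac{c\,\Lambda(I')}{\ln(2/\theta)}.
\]
\end{theo}

We need two lemmas, which are proved in Section~\ref{sec:missing}. The first says that neighbors have nearly the same jumps.

\begin{lemma}\label{lm:jumps}
For all $u$ and $k$, we have $J_k(I)\le J_k(I_u)\le J_k(I)+u_k+\ln2$.
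\end{lemma}

The second is a Kraft inequality that every correct algorithm obeys. Let $t_i(I)$ be the expected number of samples that $\alg$ takes from arm $i$. For $2\le k\le n$ put
\[
K_k(I)=\sum_{i=2}^kt_i(I)\Delta_i^2,\qquad
\phi_k(I)=\frac{h_k}{T_\alg(I)}\,e^{-K_k(I)},
\]
with $\phi_k(I)=0$ if $T_\alg(I)=\infty$. Let $I[k,v]$ be obtained from $I$ by multiplying $\Delta_2,\dots,\Delta_k$ by $e^{-v/2}$ and keeping the other means fixed.

\begin{lemma}\label{lm:kraft}
For every $\delta$-correct $\alg$, every Gaussian $I$ and every $k$, we have $\sum_{v=0}^\infty\phi_k(I[k,v])\le2600$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k_1<k_2<\cdots$ be the arms whose jumps in $I$ are large, and choose $u$ uniformly at random. If all coordinates other than $u_k$ are fixed, then $I_u$ ranges over the first $m_k$ members of a family as in Lemma~\ref{lm:kraft}. Hence $\Ex_u[m_k\phi_k(I_u)]\le2600$. By Markov's inequality and a union bound, with probability at least $1-\theta$,
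\begin{equation}\label{eq:markov}
m_{k_l}\,\phi_{k_l}(I_u)\le2600\cdot2^l/\theta\qquad\text{for all }l\ge1.
\end{equation}
Fix such a $u$. For the rest of the proof $\Delta_i,h_i,t_i,K_k$ and $H$ refer to $I_u$. We may assume that $T=T_\alg(I_u)$ is finite. Lemma~\ref{lm:basic} gives $H\le T$.

By Lemma~\ref{lm:jumps}, the jumps of the arms $k_l$ are still large in $I_u$. So \eqref{eq:decay} applies, and $h_{k_l}\le0.6^{l-1}T$. Take logarithms in \eqref{eq:markov}, multiply by $h_{k_l}$ and sum:
\[
\sum_lh_{k_l}\ln m_{k_l}\le
\sum_lh_{k_l}\ln\frac{2600\cdot2^l}{\theta}
+\sum_lh_{k_l}\ln\frac{T}{h_{k_l}}
+\sum_lh_{k_l}K_{k_l}.
\]
The first sum on the right is $O(T\ln(2/\theta))$. The second is at most $2\sum_l\sqrt{Th_{k_l}}=O(T)$. By \eqref{eq:decay}, the third is
\[
\sum_{i\ge2}t_i\Delta_i^2\sum_{l:\,k_l\ge i}h_{k_l}\le2.5\sum_{i\ge2}t_i\le2.5\,T.
\]
Finally, Lemma~\ref{lm:jumps} gives $1+J_k(I_u)\le m_k^2+m_k+\ln2\le3m_k^2$ for every $k$, and $m_k=1$ unless $k$ is one of the $k_l$. Therefore
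\[
\Lambda(I_u)\le H\ln3+2\sum_lh_{k_l}\ln m_{k_l}=O\bigl(T\ln(2/\theta)\bigr).\qedhere
\]
\end{proof}

\section{Concluding Remarks}

The gap entropy describes what an algorithm tuned to one instance must pay. The term $\Lambda$ describes what must be paid in addition, on most instances of a neighborhood, by an algorithm that serves the whole neighborhood. Theorem~\ref{thm:kraft} classifies the achievable bounds that are additive over jumps, but a classification of all achievable functions $I\mapsto T_\alg(I)$ remains open. It would also be interesting to find the analogue of $\Lambda$ for selecting the best $k$ arms. We have not tried to optimize constants.

\appendix
\section*{Supplementary Material}

Section~\ref{sec:prel} collects known facts. Section~\ref{sec:analysis} proves Theorem~\ref{thm:upper}. Section~\ref{sec:missing} proves the two lemmas of Section~\ref{sec:lower}. Section~\ref{sec:inst} derives the consequences for instance optimality. Constants in $O(\cdot)$ are absolute, and $[k]=\{1,\dots,k\}$.

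\section{Preliminaries}\label{sec:prel}

A random variable $X$ is $1$-sub-Gaussian if $\Ex e^{\lambda(X-\Ex X)}\le e^{\lambda^2/2}$ for all real $\lambda$. Let $\tau$ be the total number of samples that an algorithm takes, and let $\mathrm{kl}$ be the binary relative entropy.

\begin{lemma}[Change of distribution {\cite[Lemma~1]{KCG16}}]\label{lm:change}
Let $I$ be a Gaussian instance with $T_\alg(I)<\infty$. Let $I'$ consist of unit-variance Gaussian arms with arbitrary means $\mu_i'$. Let $\EE\subseteq\{\tau<\infty\}$ be an event determined by the run of $\alg$. Then
\[
\frac12\sum_it_i(I)(\mu_i-\mu_i')^2\ge\mathrm{kl}\bigl(\Pr\nolimits_I[\EE],\Pr\nolimits_{I'}[\EE]\bigr).
\]
In particular, if $\Pr_I[\EE]\ge1/2$, then $\Pr_{I'}[\EE]\ge\frac14\exp\bigl(-\sum_it_i(I)(\mu_i-\mu_i')^2\bigr)$.
\end{lemma}

The algorithm need not stop on $I'$: apply the cited lemma to the stopping time $\min(\tau,N)$ and the event $\EE\cap\{\tau\le N\}$, and let $N\to\infty$. The last claim follows from $\mathrm{kl}(p,q)\ge p\ln q^{-1}-\ln2$. The next lemma records two standard consequences.

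\begin{lemma}\label{lm:basic}
If $\alg$ is $\delta$-correct and $I$ is Gaussian, then $T_\alg(I)\ge H$ and $\Pr_I[\tau\le h_2/100]\le1/4$.
\end{lemma}

\begin{proof}
For the first claim assume $T_\alg(I)<\infty$. Raise the mean of arm $i\ge2$ to $\mu_1$ and lower that of arm~$1$ by a small $\zeta>0$. Apply Lemma~\ref{lm:change} to the event that $\alg$ outputs arm~$1$, and let $\zeta\to0$. This gives $t_i\Delta_i^2/2\ge\mathrm{kl}(0.9,0.1)>1$. Now sum over $i$.

For the second claim, exchange the means of arms $1$ and $2$. The two laws of the run, truncated after $\lfloor h_2/100\rfloor$ samples, have relative entropy at most $1/200$. By Pinsker's inequality their total variation distance is at most $1/20$. So on $I$, the probability of stopping by then is at most $\delta+1/20$ with output $1$, and at most $\delta$ with another output.
\end{proof}

The following theorem is used only in Section~\ref{sec:inst}.

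\begin{theo}[{\cite[Theorem~1.1]{AKL26}, \cite[Theorem~2.1]{YZZ26}}]\label{thm:entropy}
There is an absolute constant $c>0$ such that $\overline T_\alg(I)\ge c\,\LL(I,\delta)$ for every $\delta<0.1$, every Gaussian instance $I$, and every algorithm $\alg$ that is $\delta$-correct on Gaussian instances.
\end{theo}

\section{Analysis of the Algorithm}\label{sec:analysis}

\subsection{The Behavior of One Trial}

Fix $B\ge1$ and consider $\TRIAL(B)$ \emph{without} the cutoff on samples. The cutoff can only suppress an answer, and we return to it at the end.

Round $r$ is \emph{executed} if the trial gets past the abort test in that round. Let $S_r$, $W_r$ and $M_r$ be the values of $S$, $W$ and $M$ at that moment; the arms of $S_r$ are \emph{active}. Sums over rounds that involve $w_r$, $p_r$ or $M_r$ are over executed rounds. On every run,
\begin{equation}\label{eq:sums}
1+\sum_rw_r\le B,\qquad\sum_rp_r\le\eta .
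\end{equation}
We use the following terms.
\begin{itemize}
\item Arm $i\in S_r$ is \emph{unlucky} in round $r$ if the spread test passes and $\hat\mu_i$ is not accurate.
\item An executed round is \emph{clean} if both median elimination calls succeed, $\alpha$ and $\beta$ are accurate, and arm~$1$ is not unlucky.
\item A round is \emph{regular} if it is executed and all earlier rounds are clean. Let $Z_r$ be the indicator that round $r$ is regular.
\end{itemize}
The quantities $S_r,W_r,M_r,p_r,q_r,Z_r$ are determined by the history before round $r$. Given that history, each fixed arm is unlucky with probability at most $p_r$, and the round fails to be clean with probability at most $5p_r$. All union bounds over rounds are taken in this conditional form: the probability of a union is at most the expected sum of the conditional probabilities.

For $i\ge2$ let $r_i=s_i+3$. Then $4^{r_i}\le256h_i$, and $\Delta_i\ge8\eps_r$ whenever $r\ge r_i$.

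\begin{lemma}\label{lm:round}
The following hold in every executed round $r$.
\begin{enumerate}
\item[(a)] If $\alpha$ is accurate and an arm $i$ with $\Delta_i\le\eps_r$ is removed, then $i$ is unlucky. In particular, a clean round does not remove arm~$1$.
\item[(b)] If $\alpha$ and $\beta$ are accurate and the test passes, then some active arm has gap larger than $\eps_r$.
\item[(c)] If the round is regular and clean, and an active arm $i\ge2$ has $r_i\le r$, then the test passes, and $i$ is removed unless it is unlucky.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $\hat\mu_i<\alpha-3\eps_r\le\mu_1-2\eps_r\le\mu_i-\eps_r$. In (b), $\Delta_b\ge\mu_a-\mu_b>\eps_r$.

In (c), arm~$1$ is active by (a), so $\mu_a\ge\mu_1-\eps_r$. Hence $a\ne i$ and $\alpha\ge\mu_1-2\eps_r$. Also $\beta\le\mu_i+2\eps_r\le\mu_1-6\eps_r$, so the test passes. If $\hat\mu_i$ is accurate, then $\hat\mu_i\le\mu_1-7\eps_r<\alpha-3\eps_r$.
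\end{proof}

\begin{lemma}\label{lm:survive}
For $i\ge2$ and $r\ge1$, we have $\Ex\bigl[4^rZ_r\one\{i\in S_r\}\bigr]\le256\,h_i\,4^{-|r-r_i|}$.
\end{lemma}

\begin{proof}
For $r\le r_i$ this follows from $4^{r_i}\le256h_i$. For $r>r_i$, Lemma~\ref{lm:round}(c) shows that $i$ can be active in a regular round $r$ only if it was unlucky in each of the rounds $r_i,\dots,r-1$. This has probability at most $\eta^{r-r_i}\le16^{-(r-r_i)}$.
\end{proof}

For $k\in[n]$, call a round \emph{$k$-early} if it is regular and some arm $i>k$ is active in it. The $k$-early rounds form an initial segment of the trial. Define
\[
D_k=1+\sum_{r\text{ is $k$-early}}w_r .
\]
Let $\CC_k$ be the event that all $k$-early rounds are clean and every arm $i>k$ is removed in one of them. On $\CC_k$, the variable $M$ equals $D_k$ just after the $k$-early rounds. Indeed, for $k<n$ the last of these rounds removes an arm and so updates $M$, and for $k=n$ there are no such rounds and $D_n=1$. For $k\le k'$ we have $D_k\ge D_{k'}$ and $\CC_k\subseteq\CC_{k'}$.

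The next lemma bounds $D_k$ from both sides in terms of $H_k$. It is used both for correctness and for the running time.

\begin{lemma}\label{lm:mark}
For every $k\in[n]$:
\begin{enumerate}
\item[(a)] $\Ex D_k=O(kH_k)$;
\item[(b)] $\Pr[\CC_k\text{ and }D_k<H_k/2]\le\eta H_k/B$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a $k$-early round, $|S_r|\le(k+1)|S_r\setminus[k]|$. Summing Lemma~\ref{lm:survive} over $r$ and over $i>k$ gives (a).

For (b), let $U$ be the set of arms $i>k$ that are unlucky in some round with $W_r\le H_k/2$. The $p_r$ of these rounds add up to at most $\eta H_k/(2B)$, so
\[
\Ex\sum_{i\in U}h_i\le\frac{\eta H_k^2}{2B}.
\]
Suppose that $\CC_k$ holds and $D_k<H_k/2$. Then every arm $i>k$ is removed in a clean $k$-early round $r$, and $W_r\le D_k<H_k/2$ in that round. If $i\notin U$, Lemma~\ref{lm:round}(a) gives $\Delta_i>\eps_r$, that is, $h_i<4^r$. Since arm $i$ contributes $4^r$ to $w_r$, we get
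\[
H_k-\sum_{i\in U}h_i=1+\sum_{i>k,\ i\notin U}h_i\le D_k<\frac{H_k}{2}.
\]
So $\sum_{i\in U}h_i>H_k/2$, and Markov's inequality gives (b).
\end{proof}

\subsection{Correctness}

We give two bounds on the probability that a trial with too small a budget returns any arm. The first decays with the number of arms that the budget cannot resolve. It bounds joint premature removals by an exponential moment, in the manner of~\cite{AKL26,YZZ26}.

\begin{lemma}\label{lm:many}
If $2\le k\le n$ and $B\le H_{k-1}/4$, then the trial returns an arm with probability at most $2e^{-k/2}$.
\end{lemma}

\begin{proof}
Give arm $i$ the weight $x_i=1$ if $i\le k$, and $x_i=h_i/h_k\le1$ otherwise. Let $\kappa=\sum_ix_i\ge k$. Since $(k-1)h_k\ge1$,
\[
\kappa h_k=kh_k+H_k-1\ge H_{k-1}\ge4B.
\]
Call an executed round \emph{crowded} if $|S_r|>k/2$. If the trial returns an arm, then at most $k/2$ arms outlast the crowded rounds. The arms removed in crowded rounds then have total weight at least $\kappa/2$.

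An arm removed in a round $r$ with $\Delta_i>\eps_r$ has $x_i\le h_i/h_k<4^r/h_k$. By \eqref{eq:sums}, such arms have total weight at most $B/h_k\le\kappa/4$. Let $Y_r$ be the total weight of the unlucky arms in round $r$, and let $Y=\sum_rY_r$. By Lemma~\ref{lm:round}(a), if the trial returns an arm, then either $\alpha$ is inaccurate in a crowded round, or $Y\ge\kappa/4$.

Crowded rounds have $q_r\le p_re^{-k/2}$, so the first event has probability at most $\eta e^{-k/2}$.

For the second event, condition on everything that precedes the estimates $\hat\mu_i$ of round $r$. These estimates are then independent. Since $e^{3x}-1\le20x$ on $[0,1]$, the conditional expectation of $e^{3Y_r}$ is at most $\prod_i(1+20p_rx_i)\le e^{20\kappa p_r}$. Thus $\exp\sum_{\rho\le r}(3Y_\rho-20\kappa p_\rho)$ is a supermartingale. By \eqref{eq:sums} the number of rounds is bounded and $\Ex e^{3Y}\le e^{20\eta\kappa}\le e^{\kappa/4}$. Hence $\Pr[Y\ge\kappa/4]\le e^{-\kappa/2}\le e^{-k/2}$.
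\end{proof}

The second bound is summable over the budgets that lie within one jump.

\begin{lemma}\label{lm:within}
Let $2\le k\le n$ and $H_k/4<B\le H_{k-1}/4$, and put $x=\ln(B/H_k)$. Then the trial returns an arm with probability $O(k^2e^{-g(x)/2})$.
\end{lemma}

\begin{proof}
If $B<H_k$, then $g(x)\le\ln4$ and the claim is trivial. So assume $B\ge H_k$, which gives $g(x)\le x$. We have $h_k=H_{k-1}-H_k\ge3B$, while $4^r\le B$ in every executed round. Therefore
\begin{equation}\label{eq:close}
\Delta_i\le\eps_r\qquad\text{for all $i\le k$ and all executed rounds $r$.}
\end{equation}
Let $V$ be the interval $[H_k/2,\ H_ke^{g(x)/2}]$. Consider four events.
\begin{enumerate}
\item Some $k$-early round is not clean, or has an unlucky arm in $[k]$. By Lemma~\ref{lm:mark}(a), this has probability at most $(k+5)\eta\,\Ex D_k/B=O(k^2e^{-x})$.
\item $\CC_k$ holds and $D_k<H_k/2$. By Lemma~\ref{lm:mark}(b), this has probability at most $e^{-x}$.
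\item $D_k>H_ke^{g(x)/2}$. By Lemma~\ref{lm:mark}(a) and Markov's inequality, this has probability $O(ke^{-g(x)/2})$.
\item One of $\alpha,\beta$ is inaccurate in some round with $M_r\in V$. In such a round $g(\ln(B/M_r))\ge g(x)/2-\ln2$, because $g$ is $1$-Lipschitz. Hence $q_r\le2p_re^{-g(x)/2}$, and the event has probability at most $4\eta e^{-g(x)/2}$.
\end{enumerate}
Each of these probabilities is $O(k^2e^{-g(x)/2})$. Suppose that the trial returns an arm and that none of the first three events occurs. We show that the fourth does.

By \eqref{eq:close} and Lemma~\ref{lm:round}(a), all of $[k]$ survives the $k$-early rounds. Since $k\ge2$ and the trial returns an arm, the next round is executed. It is regular but not $k$-early, so its active set is exactly $[k]$. Thus $\CC_k$ holds, and $M=D_k\in V$ at the start of this round.

The test must pass in this round or a later one, since otherwise no further arm is removed. The first time it does, we still have $S_r=[k]$ and $M_r\in V$. By \eqref{eq:close} and Lemma~\ref{lm:round}(b), one of $\alpha,\beta$ is inaccurate in that round.
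\end{proof}

\begin{lemma}\label{lm:correct}
If the constant $c_0$ is small enough, then \MAIN\ outputs a suboptimal arm with probability at most $\delta$.
\end{lemma}

\begin{proof}
Let $\pi_t$ be the probability that $\TRIAL(e^t)$ returns a suboptimal arm. This requires a round that is not clean, so $\pi_t\le5\eta$. The first such round is regular, and every regular round is $1$-early. So we also have $\pi_t\le5\eta e^{-t}\,\Ex D_1=O(\eta H_1e^{-t})$. The indices with $e^t>H_1/4$ therefore contribute $O(\eta)$ to $\sum_t\pi_t$.

Since $H_n=1$, every other $t\ge0$ satisfies $H_k/4<e^t\le H_{k-1}/4$ for some $k\in\{2,\dots,n\}$. Taking the geometric mean of $5\eta$ and the bounds of Lemmas~\ref{lm:many} and~\ref{lm:within}, we get
\[
\pi_t=O\Bigl(\eta^{1/3}\,k^{2/3}e^{-k/6}\,e^{-g(t-\ln H_k)/6}\Bigr).
\]
Sum over $t$ using Lemma~\ref{lm:g}, and then over $k$. This gives $\sum_t\pi_t=O(\eta^{1/3})=O(c_0^{1/3}\delta)$, where the hidden constant does not depend on $c_0$.
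\end{proof}

\subsection{Analysis of the Running Time}

Fix $c_0$ as in Lemma~\ref{lm:correct}. Let $\Gamma=\LL(I,\delta)+\Lambda_f(I)$, and note that $\Gamma\ge2H\ge H_1\ge n$. In this subsection we assume $B\ge\Gamma$. By Lemma~\ref{lm:med} and the identity $4^r|S_r|=w_r$, an executed round $r$ takes
\begin{equation}\label{eq:cost}
O\Bigl(w_r\ln\frac{B}{\eta w_r}+4^rg\Bigl(\ln\frac{B}{M_r}\Bigr)\Bigr)
\end{equation}
samples. We bound the two terms separately. The first yields the gap entropy, as in~\cite{CLQ17,AKL26,YZZ26}.

\begin{lemma}\label{lm:entropy}
$\displaystyle\Ex\sum_rZ_rw_r\ln\frac{B}{\eta w_r}=O\bigl(\LL(I,\delta)+H\ln(B/H)\bigr)$.
\end{lemma}

\begin{proof}
Let $y_r=\sum_sG_s4^{-|r-s-3|}$, so that $0<y_r\le H\le B$. In an executed round $|S_r|\le2|S_r\setminus\{1\}|$, so Lemma~\ref{lm:survive} gives $\Ex[Z_rw_r]\le512y_r$. Since $w\ln(y/w)\le y$ for all $w,y>0$,
\[
\Ex\Bigl[Z_rw_r\ln\frac{B}{\eta w_r}\Bigr]\le512y_r\ln\frac{B}{\eta y_r}+y_r\le513y_r\ln\frac{B}{\eta y_r}.
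\]
Each $y_r$ is at least as large as any one of its summands. Hence, summing over the $s$ with $G_s>0$,
\[
\sum_ry_r\ln\frac{B}{\eta y_r}
\le\sum_s\sum_{d\in\mathbb Z}G_s4^{-|d|}\Bigl(\ln\frac{B}{\eta G_s}+|d|\ln4\Bigr)
=O\Bigl(\sum_sG_s\ln\frac{B}{\eta G_s}\Bigr).
\]
The last sum equals $H(\ln\eta^{-1}+\Ent(I)+\ln(B/H))$, and $\ln\eta^{-1}=O(\ln\delta^{-1})$.
\end{proof}

For the second term we must locate $M_r$. Let $k(r)=1+|\{i\ge2:r_i\ge r\}|$. Since $r_i$ is nonincreasing in $i$, the arms $i>k(r)$ are exactly the suboptimal arms with $r_i\le r-1$.

\begin{lemma}\label{lm:locate}
Let round $r$ be regular, and let $k=k(r)$. Then either $M_r\ge4^{r-3}$, or else $k\ge2$, the event $\CC_k$ holds, and $M_r=D_k$.
\end{lemma}

\begin{proof}
Let $\rho$ be the last round before $r$ in which the test passed, with $\rho=0$ if there is none. Since $M_r\ge4^\rho$, we may assume $\rho\le r-4$.

Round $r-1$ is regular and clean, and its test did not pass. By Lemma~\ref{lm:round}(c), $S_{\rho+1}=S_{r-1}\subseteq[k]$. In particular $k\ge2$. If $\rho=0$, then $k=n$ and $M_r=1=D_n$, and $\CC_n$ always holds.

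If $\rho\ge1$, then by Lemma~\ref{lm:round}(b) some $i\in S_\rho$ has $\Delta_i>2^{-\rho}$. This arm has $s_i\le\rho$, so $r_i\le r-1$ and $i>k$. The $k$-early rounds are therefore exactly $1,\dots,\rho$. They are clean and remove every arm outside $[k]$, and $M_r=W_\rho=D_k$.
\end{proof}

Let $\FF$ be the event that $D_k\ge H_k/4$ for every $k\in[n]$ for which $\CC_k$ holds.

\begin{lemma}\label{lm:penalty}
We have $\Pr[\FF]\ge1-4\eta$, and
\[
\Ex\Bigl[\one_\FF\sum_rZ_r4^rg\bigl(\ln(B/M_r)\bigr)\Bigr]=O\bigl(\Gamma+H\ln(B/H)\bigr).
\]
\end{lemma}

\begin{proof}
For each interval $[2^m,2^{m+1})$ that contains some $H_k$, choose the largest such $k$ as a representative. By Lemma~\ref{lm:mark}(b), the probability that some representative $k'$ has both $\CC_{k'}$ and $D_{k'}<H_{k'}/2$ is at most
\[
\frac{\eta}{B}\sum_{m\ge0:\ 2^m\le H_1}2^{m+1}\le\frac{4\eta H_1}{B}\le4\eta.
\]
Suppose that this does not happen, and that $\CC_k$ holds. Let $k'\ge k$ represent the interval containing $H_k$. Then $\CC_{k'}$ holds, so $D_k\ge D_{k'}\ge H_{k'}/2\ge H_k/4$. This proves the first claim.

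Now assume $\FF$, let round $r$ be regular, and let $k=k(r)$. In the first case of Lemma~\ref{lm:locate} we have $4^{r-3}\le M_r\le B$, so $g(\ln(B/M_r))\le\ln(256B/4^r)$. In the second case,
\[
\ln\frac{B}{M_r}=J_k+\ln\frac{B}{H_{k-1}}+\ln\frac{H_k}{D_k}.
\]
Here $0\le\ln(B/H_{k-1})\le\ln(256B/4^r)$, because $4^r\le4^{r_k}\le256h_k\le256H_{k-1}$. Also $|\ln(H_k/D_k)|\le2+D_k/H_k$, because $D_k\ge H_k/4$. Since $g$ is $1$-Lipschitz, the following holds on $\FF$ in both cases:
\begin{equation}\label{eq:three}
Z_r4^rg\Bigl(\ln\frac{B}{M_r}\Bigr)\le
Z_r4^r\ln\frac{256B}{4^r}
+\one\{k(r)\ge2\}\,4^r\Bigl(g(J_{k(r)})+2+\frac{D_{k(r)}}{H_{k(r)}}\Bigr).
\end{equation}
The right side is nonnegative on every run. We sum it over all $r\ge1$ and take expectations.

First, in an executed round,
\[
4^r\ln\frac{256B}{4^r}=4^r\Bigl(\ln\frac{256B}{w_r}+\ln|S_r|\Bigr)=O\Bigl(w_r\ln\frac{B}{\eta w_r}\Bigr),
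\]
so Lemma~\ref{lm:entropy} covers the first term of \eqref{eq:three}. Second, for each $k\ge2$, the indices $r$ with $k(r)=k$ are at most $r_k$, so their values of $4^r$ add up to $O(h_k)$. By Lemma~\ref{lm:g}, the terms $g(J_{k(r)})$ contribute $O(\sum_kh_kg(J_k))=O(\Lambda_f+H)$. Third, by Lemma~\ref{lm:mark}(a), the remaining terms contribute
\[
O\Bigl(\sum_{r\ge1}4^r(k(r)-1)\Bigr)=O\Bigl(\sum_{i\ge2}\sum_{r=1}^{r_i}4^r\Bigr)=O(H).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $B\ge5\Gamma$, and let $N$ be the number of samples taken in regular rounds. Suppose that all executed rounds are clean, that $D_1\le B/5$, and that $N\le B$. Then the trial does not abort. Indeed, in round $1$ we have $W=1+4n\le B$. In a later round $r$ we have $w_r\le4w_{r-1}$, so $W\le5W_{r-1}\le5D_1\le B$. The trial therefore returns an arm, and it does so within the cutoff of $B$ samples.

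By \eqref{eq:cost} and Lemmas~\ref{lm:entropy} and~\ref{lm:penalty}, $\Ex[\one_\FF N]=O(\Gamma+H\ln(B/H))$. By Lemma~\ref{lm:mark}(a), $\Ex D_1=O(H)$. So by Markov's inequality, the trial with cutoff fails to return an arm with probability at most
\[
5\eta+4\eta+O\Bigl(\frac{\Gamma+H\ln(B/H)}{B}\Bigr).
\]
Since $\eta\le1/80$ and $H\le\Gamma$, there is an absolute constant $C\ge5$ such that this is at most $1/5$ whenever $B\ge C\Gamma$.

Let $t_0=\lceil\ln(C\Gamma)\rceil$. The trials are independent, and trial $t$ takes at most $e^t$ samples. The expected total is thus at most
\[
\sum_{t=0}^{t_0}e^t+\sum_{j\ge1}5^{-j}e^{t_0+j}=O(\Gamma).
\]
In particular \MAIN\ stops almost surely, and by Lemma~\ref{lm:correct} it is $\delta$-correct.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{sec:missing}

\subsection{Proof of Lemma~\ref{lm:jumps}}

Unmarked quantities refer to $I$. Let $\sigma=\sum_{l>k}u_l$. Then $h_k(I_u)=e^{u_k+\sigma}h_k$ and $H_k(I_u)\le e^\sigma H_k$. We claim that also $H_k(I_u)\ge e^\sigma H_k/2$.

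If no arm after $k$ has a large jump, then $\sigma=0$ and $H_k(I_u)=H_k$. Otherwise let $l>k$ be the first such arm. Each of $h_{k+1},\dots,h_l$ is multiplied by exactly $e^\sigma$. Their sum is $H_k-H_l$, which is at least $H_k/2$ because $H_l<H_{l-1}/e\le H_k/e$. This proves the claim. Hence
\[
\frac{h_k}{H_k}\le\frac{h_k(I_u)}{H_k(I_u)}\le2e^{u_k}\frac{h_k}{H_k},
\]
and the lemma follows by adding $1$ and taking logarithms.\qed

\subsection{Proof of Lemma~\ref{lm:kraft}}

Let $T_v=T_\alg(I[k,v])$. We discard the indices $v$ with $T_v=\infty$, since they contribute nothing. In $I[k,v]$, arm $k$ has inverse squared gap $e^vh_k$, and arm $2$ has at least this value. Define
\[
\EE_v=\bigl\{e^vh_k/100<\tau\le4T_v\bigr\}.
\]
By Lemma~\ref{lm:basic} and Markov's inequality, $\EE_v$ has probability at least $1/2$ on $I[k,v]$.

Let $I_\infty$ be obtained from $I$ by raising the means of arms $2,\dots,k$ to $\mu_1$. It has no unique best arm, and we assume nothing about the behavior of $\alg$ on it. Lemma~\ref{lm:change} gives $\Pr_{I_\infty}[\EE_v]\ge\frac14e^{-K_k(I[k,v])}$. Therefore
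\[
\sum_v\phi_k(I[k,v])\le4\,\Ex_{I_\infty}\Bigl[\sum_v\one_{\EE_v}\frac{e^vh_k}{T_v}\Bigr].
\]
The inner sum vanishes unless $0<\tau<\infty$. In that case, since $T_v\ge\tau/4$ on $\EE_v$, it is at most
\[
\frac4\tau\sum_{v\ge0:\ e^vh_k<100\tau}e^vh_k\le\frac{400}{1-e^{-1}}<650.
\]
This proves the lemma.\qed

\section{On Instance Optimality}\label{sec:inst}

Let $\alg^*$ denote \MAIN\ with the standard code. We first verify the comparisons made in the introduction.

\begin{prop}\label{prop:compare}
Every instance satisfies $\Lambda(I)\le H\ln2+2.5\,h_2\ln(1+\ln(1+h_2))$, so \eqref{eq:new} implies \eqref{eq:old}. Moreover, put $\Delta_{n+1}=1$. If $\Delta_{k+1}\le\gamma\Delta_k$ for $2\le k\le n$, then $\Lambda(I)\le H\ln(1+\ln(1+\gamma^2))$.
\end{prop}

\begin{proof}
The arms whose jumps are not large contribute at most $H\ln2$. By \eqref{eq:decay}, the values $h_k$ of the other arms add up to at most $2.5h_2$, and each jump is at most $\ln(1+h_2)$. For the second claim, $H_k\ge\Delta_{k+1}^{-2}$ gives $h_k/H_k\le\gamma^2$.
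\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:entropy}, $\alg^*$ is therefore instance optimal on Gaussian instances with $\gamma=O(1)$. The same holds whenever $\Lambda(I)=O(\LL(I,\delta))$, for example when every jump is at most $1/\delta$.

The instances $\Delta_i=(i-1)/(n-1)$ and $\Delta_i=2^{i-n}$ both allow $\gamma=2$. In both, $G_s/H=O(2^{s-s_2})$ for $s\le s_2$, so $\Ent(I)=O(1)$. They have $H=\Theta(h_2)=\Theta(n^2)$ and $H=\Theta(h_2)=\Theta(4^n)$ respectively, which gives the bounds stated in the introduction. For three arms, take $h_3=e^x$ and $h_2=e^x\ln x$ with $x\to\infty$. For constant $\delta$, the bound \eqref{eq:old} is then of order $h_2\ln x$, while \eqref{eq:new} is of order $h_2\ln\ln\ln x$.

For arbitrary instances we have the following guarantee.

\begin{cor}\label{cor:compete}
There is an absolute constant $c>0$ such that for every Gaussian instance $I$, every algorithm $\alg$ that is $\delta$-correct on Gaussian instances, and every $\lambda>0$,
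\[
\bigl|\{I'\in\NN(I):\overline T_{\alg^*}(I')>\lambda\,\overline T_\alg(I')\}\bigr|\le2e^{-c\lambda}\,|\NN(I)|.
\]
The algorithm $\alg$ may depend on $I$.
\end{cor}

\begin{proof}
Running $\alg$ on a uniformly random ordering of the arms gives a $\delta$-correct algorithm with expected cost $\overline T_\alg$. Apply Theorem~\ref{thm:lower} to it, and combine with Theorem~\ref{thm:entropy}. For all but a $\theta$ fraction of $I'\in\NN(I)$ we get
\[
\LL(I',\delta)+\Lambda(I')=O\bigl(\ln(2/\theta)\,\overline T_\alg(I')\bigr).
\]
Theorem~\ref{thm:upper} holds for every ordering, so on these instances $\overline T_{\alg^*}(I')\le C\ln(2/\theta)\,\overline T_\alg(I')$ for an absolute constant $C$. Take $\theta=2e^{-\lambda/C}$; the claim is trivial if this is at least $1$.
\end{proof}

\begin{rem}
For constant $\delta$, no algorithm in place of $\alg^*$ achieves faster than exponential decay. Take a two-arm instance with $|\NN(I)|=m$ large. By Theorem~\ref{thm:lower}, any given algorithm needs $\Omega(h_2(I')\ln m)$ samples on some $I'\in\NN(I)$, averaged over orderings. By Theorem~\ref{thm:upper}, a code with $f(\lfloor J_2(I')\rfloor)=\ln2$ needs only $O(h_2(I'))$ samples there. So the given algorithm loses a factor $\Omega(\ln m)$ on a $1/m$ fraction of $\NN(I)$.
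\end{rem}

Finally, we show that the Kraft inequality in Theorem~\ref{thm:upper} is necessary.

\begin{theo}\label{thm:kraft}
Fix $\delta<0.1$ and any function $f:\{0,1,2,\dots\}\to[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are a $\delta$-correct algorithm $\alg$ and a constant $C$ such that $T_\alg(I)\le C(\LL(I,\delta)+\Lambda_f(I))$ for all $I$.
\item[(b)] $\sum_je^{-cf(j)}<\infty$ for some $c>0$.
\end{enumerate}
\end{theo}

\begin{proof}
If the sum in (b) equals $z$, then $cf+\ln(1+z)$ is a code. Theorem~\ref{thm:upper} gives (a), since $H\le\LL(I,\delta)$.

Conversely, assume (a), and let $I$ consist of two Gaussian arms with means $1$ and $0$. The instance $I[2,v]$ has $H=h_2=e^v$, gap entropy $0$, and $\lfloor J_2\rfloor=\lfloor\ln(1+e^v)\rfloor=v$. Put $Q_v=e^{-v}T_\alg(I[2,v])$. Then $K_2(I[2,v])\le Q_v\le C(\ln\delta^{-1}+f(v))$, so
\[
\phi_2(I[2,v])\ge\frac{e^{-Q_v}}{Q_v}\ge e^{-2Q_v}\ge\delta^{2C}e^{-2Cf(v)}.
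\]
Lemma~\ref{lm:kraft} now gives (b) with $c=2C$.
\end{proof}

If $f$ is nondecreasing and satisfies (b), then $(j+1)e^{-cf(j)}$ is bounded, so $f(j)=\Omega(\ln j)$ as $j\to\infty$. Among nondecreasing functions of the jump, the one that defines $\Lambda$ therefore has the smallest possible order of growth.

\end{document}
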